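# Exact Error Distribution without Recursion: A Short Proof for the Aggregate Gaussian Mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract.** The aggregate Gaussian mechanism of Hegazy, Leluc, Li and Dieuleveut compresses distributed data so that the error on the mean is exactly Gaussian. Its communication guarantee rests on a lower bound on the relative mixture entropy, originally obtained from an infinite recursive decomposition of the uniform distribution. This note replaces the recursion by one explicit formula, which is verified by exchanging two i.i.d. variables. The full bound then follows from Jensen's inequality and elementary estimates. The proof also improves the term $Lf(0)$ of the bound to $\min\{Lf(0),2\}$ and needs no differentiability.

## 1 INTRODUCTION

In federated learning, a server estimates an average from quantized messages. When the quantization error has a prescribed law, it can double as the noise required by a privacy or sampling procedure. Hegazy et al. (2024) achieve this with a decoder that sees only the sum of the messages. They write the target law $Q$ as a mixture of shifted and scaled copies of the law $P$ produced by dithering. Small scales require many bits, so the mixture must use them rarely.

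Their guarantee has two parts. Their Theorem 1 counts bits in terms of a quantity $h_{\mathrm M}(Q\Vert P)$. Their Theorem 2, which carries the difficulty, bounds this quantity from below. Its proof removes a copy of $P$ from a uniform density, cuts the remainder into uniform pieces, and starts again on each piece. Two questions arise: *(i) Can a uniform law be decomposed in a single step? (ii) Does such a decomposition recover the whole bound, constants included?* The answer to both is yes.

**Related work.** The mechanism, the quantity $h_{\mathrm M}$, and the idea of subtracting a multiple of $P$ from the target or from a uniform density are due to Hegazy et al. (2024). Theirs is the only earlier proof of the bound known to me. Cutting a density into horizontal slices is classical (Khintchine, 1938). It is used for sampling by Wilson (2000) and Neal (2003), and for quantization by Agustsson and Theis (2020) and Hegazy and Li (2022).

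The formula in Lemma 1 combines two known devices. The first is a uniform move to the left or right of a point, as in the chain of Diaconis and Freedman (1999), with place-dependent probabilities (Ladjimi and Peigné, 2017). The second is the rule that an i.i.d. sum can be size-biased by biasing just one summand (Arratia et al., 2019, Section 2.4). I have not seen this combination used before.

**Contributions.** (1) A closed formula expresses the uniform law as a location-scale mixture of *any* law with bounded support. (2) It gives a short, self-contained proof of the lower bound, in a stronger form. (3) It gives an exact Gaussian mechanism whose shared randomness is sampled without a rejection loop.

**Notation.** Logarithms $\log$ are binary and $\ln$ is natural. The uniform law on $(a,b)$ is $\mathcal U(a,b)$, and $\lceil x\rfloor=\lfloor x+1/2\rfloor$. A density is *symmetric unimodal* if it is even and nonincreasing on $[0,\infty)$. Theorems 1 and 2 are numbered as in Hegazy et al. (2024). The appendix contains complete proofs, which use no result from the works above.

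## 2 BACKGROUND, MOTIVATION

**Quantized aggregation.** Each of $n$ clients holds a number $x_i$ and sends an integer $M_i$ to a server, which outputs $Y$. All parties may use shared randomness.

**Definition 1** (Aggregate AINQ mechanism). The scheme is an *additive independent noise quantization* mechanism with noise $Q$ if $Y-\frac1n\sum_i x_i\sim Q$ for all inputs.

**Definition 2** (Relative mixture entropy). A *decomposition* of $Q$ over $P$ is a random pair $(A,B)$, independent of $Z\sim P$, such that $AZ+B\sim Q$. Set
$$h_{\mathrm M}(Q\Vert P)=\sup\mathbb E[\log|A|],$$
where the supremum runs over all decompositions and $\log 0=-\infty$.

With $P$ fixed, say that $Q$ has **cost at most $\kappa$** if some decomposition has $A>0$ and $\mathbb E[\log(1/A)]\le\kappa$. This implies $h_{\mathrm M}(Q\Vert P)\ge-\kappa$.

**From decompositions to mechanisms.** Let $w=2\sigma\sqrt{3n}$. The Irwin–Hall law $\mathrm{IH}(n,0,\sigma^2)$ is the law of the average of $n$ independent $\mathcal U(-w/2,w/2)$ variables. Given a decomposition of $Q$ over this law, the parties share $(A,B)$ and independent dithers $S_i\sim\mathcal U(-1/2,1/2)$. They compute
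$$M_i=\Big\lceil \frac{x_i}{Aw}+S_i\Big\rfloor,\qquad Y=\frac{Aw}{n}\sum_{i=1}^n(M_i-S_i)+B.\tag{1}$$
The output depends on the messages only through their sum. The step size is $|A|w$, so the task is to find a decomposition of small cost.

## 3 AGGREGATE MECHANISMS WITHOUT RECURSION

### 3.1 Explicit Decomposition

**Step 1.** The uniform law can be decomposed by placing a second copy of the noise in the shift.

**Lemma 1** (Two copies). *Let $W,W'$ have the same law on $[0,1]$ and let $U,V\sim\mathcal U(0,1)$, all four independent. Then*
$$X=U\,\frac{W+W'}2+(1-U)\,\mathbf 1\{V>W'\}\ \sim\ \mathcal U(0,1).\tag{2}$$
*Consequently, over any $P$ supported in $[-1/2,1/2]$, the law $\mathcal U(0,1)$ has cost at most $\log(2e)$.*

To see the idea, cut $[0,1]$ at $C=(W+W')/2$. Choose the left piece with probability $C$ and the right piece otherwise, then pick a uniform point of the chosen piece. The result is uniform on $[0,1]$. By symmetry, the left piece may instead be chosen with probability $W'$. The choice then no longer involves $W$, so the point is an affine function of $W$ whose coefficients are independent of $W$.

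**Step 2.** Other densities reduce to the uniform one by slicing.

**Lemma 2** (Slicing). *Suppose that $P$ has density $f$ and that $\mathcal U(0,1)$ has cost at most $\kappa$. Let $p=\theta f+r$ be a density, with $0\le\theta<1$ and $0\le r\le\bar r<\infty$. Assume that every set $\{r>y\}$, $y>0$, is a union of at most $k$ intervals. Then $p$ has cost at most*
$$(1-\theta)\Big(\kappa+\log\frac{k\bar r}{1-\theta}\Big).$$

**Example 1** (Gaussian noise). Let $R$ be the norm of a standard Gaussian vector in $\mathbb R^3$, independent of $X$. A coordinate of a uniform point on the unit sphere is $\mathcal U(-1,1)$, so $\sigma R(2X-1)\sim\mathcal N(0,\sigma^2)$. In (2), put $W=1/2+Z/w$ and $W'=1/2+Z'/w$, where $Z,Z'\sim\mathrm{IH}(n,0,\sigma^2)$. This gives the decomposition
$$A=\frac{\sigma RU}{w},\qquad B=AZ'+\sigma R(1-U)\operatorname{sgn}(V-W').$$
With this pair, (1) has exactly Gaussian error, and the Irwin–Hall density is never evaluated or inverted. It corresponds to $\lambda=0$ in Theorem 2 below.

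### 3.2 Theoretical Analysis

The first theorem converts a bound on $h_{\mathrm M}$ into a number of bits. Its proof is essentially the original one, and is included so that the whole guarantee can be checked here.

**Theorem 1** (Complexity). *Let $P=\mathrm{IH}(n,0,\sigma^2)$ and $|x_i|\le t/2$ for all $i$. There is an aggregate AINQ mechanism with noise $Q$ whose expected number of bits per client is at most*
$$-h_{\mathrm M}(Q\Vert P)+\log\frac{t}{2\sigma\sqrt{3n}}+\frac{6\sigma\sqrt{3n}\,\log e}{t}\cdot\frac{\mathbb E_{Z\sim Q}|Z|}{\mathbb E_{Z\sim P}|Z|}+1,$$
*whenever this expression is finite.*

The main result is the following.

**Theorem 2** (Lower bound). *Let $P,Q$ have bounded symmetric unimodal densities $f,g$, with $L=2\sup\{x:f(x)>0\}<\infty$. Let $\lambda\in[0,1)$ be such that $g-\lambda f$ is nonincreasing on $[0,\infty)$. Then*
$$h_{\mathrm M}(Q\Vert P)\ge-(1-\lambda)\left(\min\{Lf(0),2\}+\log\frac{eL\,(g(0)-\lambda f(0))}{2(1-\lambda)}\right).\tag{3}$$

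**Remark 1** (The original statement). Hegazy et al. (2024) have $Lf(0)$ in place of the minimum. They assume that $f,g$ are differentiable and take $\lambda=\inf g'(x)/f'(x)$, over the $x>0$ where $f'(x)\ne0$.

This $\lambda$ is admissible above. It is nonnegative, and $g'-\lambda f'\le0$ on $(0,\infty)$. Thus $g-\lambda f$ decreases to $0$, so it is nonnegative, and integrating gives $\lambda\le1$. If $\lambda=1$, then $P=Q$, and the pair $(1,0)$ gives the bound with its right side read as $0$. Hence (3) contains the original theorem.

**Remark 2** (Irwin–Hall noise). For $P=\mathrm{IH}(n,0,\sigma^2)$ one has $L=w$. The product $Lf(0)$ equals $2$ for $n=2$ and $9/4$ for $n=3$. It is always at least $\sqrt n$, because a density bounded by $f(0)$ has variance at least $1/(12f(0)^2)$. So for every $n\ge2$, the minimum in (3) is $2$, replacing a term of size at least $\sqrt n$.

**Remark 3** (Comparison of the proofs). The original proof develops scaling, concavity and chain rules for $h_{\mathrm M}$, and imports the layered-entropy theorem of Hegazy and Li (2022). It then bounds $h_{\mathrm M}(\mathcal U\Vert P)$ in terms of itself. Solving that inequality requires knowing that $h_{\mathrm M}(\mathcal U\Vert P)>-\infty$, which is left implicit there. Here the pair $(A,B)$ is built in a fixed number of steps, so there is no self-referential inequality to solve and no termination or convergence to establish.

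## Appendix A: Proofs of technical results

Sections A.1–A.3 prove the lower bound. Section A.4 gives the bit count.

### A.1 Proof of Lemma 1

Put $C=(W+W')/2$ and let $\varphi$ be bounded and measurable. Integrating out $V$ gives
$$\mathbb E\varphi(X)=\mathbb E\big[W'\varphi(UC)+(1-W')\,\varphi(UC+1-U)\big].$$
Exchanging $W$ and $W'$ preserves their joint law and fixes $C$, so the same formula holds with $W$ in place of $W'$. Averaging the two formulas and integrating out $U$,
$$\mathbb E\varphi(X)=\mathbb E\big[C\varphi(UC)+(1-C)\,\varphi(UC+1-U)\big]=\mathbb E\Big[\int_0^C\varphi+\int_C^1\varphi\Big]=\int_0^1\varphi .$$

For the last claim, take $W=Z+1/2$ with $Z\sim P$. Then $X=AZ+B$, where $A=U/2$ and $B$ is a function of $(U,V,W')$. Finally, $\mathbb E\log(2/U)=\log(2e)$. ∎

### A.2 Proof of Lemma 2

Draw $(X,H)$ uniformly from the region $\{(x,y):0<y<r(x)\}$, which has area $1-\theta$. Let $I$ be the component of $\{r>H\}$ containing $X$, and let $D$ be its length. Then $X$ has density $r/(1-\theta)$, and given $I$ it is uniform on $I$. At each height, $1/D$ integrates to $1$ over each nondegenerate component. Hence
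$$\mathbb E[1/D]\le\frac{k\bar r}{1-\theta}.$$

Let $(A_0,B_0)$ be an independent decomposition of $\mathcal U(0,1)$ with cost at most $\kappa$. Using an independent coin, set
$$(A,B)=\begin{cases}(1,0)&\text{with probability }\theta,\\ (DA_0,\ DB_0+\inf I)&\text{otherwise.}\end{cases}$$
In the second case $AZ+B$ is uniform on $I$ given $I$, so it has the law of $X$. Therefore $AZ+B$ has density $\theta f+r$. By Jensen's inequality,
$$\mathbb E\log(1/A)\le(1-\theta)\big(\kappa+\log\mathbb E[1/D]\big).\qquad∎$$

### A.3 Proof of Theorem 2

Dividing $Z$ and $B$ by $L$ rescales both laws and changes neither side of (3). So assume $L=1$, and write $c=f(0)\ge1$.

The function $r=g-\lambda f$ is even and decreases to $0$ on $[0,\infty)$. Apply Lemma 2 with $\theta=\lambda$, $k=1$ and $\bar r=r(0)$. Whenever $\mathcal U(0,1)$ has cost at most $\kappa$, it gives
$$h_{\mathrm M}(Q\Vert P)\ge-(1-\lambda)\Big(\kappa+\log\frac{g(0)-\lambda f(0)}{1-\lambda}\Big).\tag{4}$$
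Lemma 1 allows $\kappa=\log(2e)=2+\log(e/2)$. This proves (3) when $c\ge2$, which covers every Irwin–Hall law with $n\ge2$.

For $c<2$ it remains to show that $\kappa=c+\log(e/2)$ is allowed in (4). If $c=1$, then $P$ is uniform and even $\kappa=0$ works. Otherwise, put $q=1-1/c$ and write $\mathbf 1_{[-1/2,1/2]}=f/c+r_0$. The remainder $r_0$ takes values in $[0,1]$, is monotone on each half of $[-1/2,1/2]$, and vanishes elsewhere. Apply Lemma 2 with $\theta=1/c$, $k=2$, $\bar r=1$ and the cost $\log(2e)$ from Lemma 1. Since translation does not affect cost, $\mathcal U(0,1)$ has cost at most
$$q\log\frac{4e}{q}=4q+q\log\frac{e}{4q}\le c+\frac{\log e}{4}\le c+\log\frac e2 .$$
The first inequality uses $c-4q=(c-2)^2/c\ge0$ and $\ln(ey)\le y$ at $y=1/(4q)$. The second is $e^3\ge16$. ∎

### A.4 Proof of Theorem 1

**Choice of the pair.** Let $\rho=\mathbb E_Q|Z|/\mathbb E_P|Z|$. Since $P$ is symmetric,
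$$\mathbb E|aZ+b|=\tfrac12\,\mathbb E\big[|aZ+b|+|aZ-b|\big]\ge|a|\,\mathbb E|Z|\qquad(Z\sim P).$$
Hence every decomposition satisfies $\mathbb E|A|\le\rho$. As $h_{\mathrm M}(Q\Vert P)$ is finite, it follows that $\rho>0$. We may therefore choose a decomposition with
$$\mathbb E\log|A|\ge h_{\mathrm M}(Q\Vert P)-\frac{w\rho\log e}{t}.\tag{5}$$
In particular, $A\neq0$ almost surely. Use this pair in (1).

**Error law.** Given $(A,B)$, the variables $x_i/(Aw)+S_i$ are independent and uniform on intervals of length one. Their rounding errors $E_i=M_i-S_i-x_i/(Aw)$ are therefore i.i.d. $\mathcal U(-1/2,1/2)$. So $Z=\frac wn\sum_iE_i$ has law $P$ and is independent of $(A,B)$, and
$$Y-\frac1n\sum_ix_i=AZ+B\sim Q.$$

**Number of bits.** We have $|M_i|\le m:=\lceil t/(2w|A|)\rceil$. Given $A$, the message can thus be encoded with a number of bits equal to
$$\lceil\log(2m+1)\rceil\le1+\log(2m)\le1+\log\Big(\frac{t}{w|A|}+2\Big)\le1+\log\frac tw-\log|A|+\frac{2w|A|\log e}{t}.$$
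Take expectations, and use (5) together with $\mathbb E|A|\le\rho$. The expected length is at most
$$-h_{\mathrm M}(Q\Vert P)+\log\frac tw+\frac{3w\rho\log e}{t}+1,$$
which is the stated bound because $w=2\sigma\sqrt{3n}$. ∎
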